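# Gaussian Curvelets and Fourier Integral Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Candès and Demanet showed that the curvelet matrix of a Fourier Integral Operator decays faster than any power of a phase-space distance $\omega$. This paper replaces that statement by an explicit rate and shows that the resulting sparsity is best possible. We consider nondegenerate operators of order zero, with uniform symbol bounds and no singularity at zero frequency. In each dimension $d\ge2$ we construct one tight frame of curvelets, with Gaussian transversal profiles, in which their entries are $O(e^{-cw(\omega)})$. Here $w$ is determined by a non-quasianalytic smoothness class containing the phase, the amplitude and the windows of the frame. For Gevrey regularity $s>1$ the bound is $\exp(-c\,\omega^{1/s})$. Keeping $B$ entries per row and column then leaves a matrix error $O(\exp(-cB^{1/(2ds)}))$, or $O(\exp(-cB^{1/(ds)}))$ when the operator is placed between compactly supported Gevrey cutoffs. No frame of $L_2(\mathbb R^d)$ improves either exponent. For $s\le2$, the classical wedge-supported curvelets cannot satisfy the entrywise bound uniformly, even for translations.

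## 1. Introduction

This paper asks how sparse the matrix of a Fourier Integral Operator (FIO) can be made by a choice of frame. Let $d\ge2$. A countable family $(f_\mu)$ is a *frame* for $L_2(\mathbb R^d)$ if $\sum_\mu|\langle f,f_\mu\rangle|^2\asymp\|f\|_2^2$, and a *tight frame* if the two sides are equal. In a tight frame, an operator $T$ is represented by the matrix
$$T_F(\mu,\mu')=\langle Tf_{\mu'},f_\mu\rangle .$$
Candès and Demanet [3,4] proved that the curvelet matrix of an FIO decays faster than any power away from a shifted diagonal. Each power carries an unspecified constant, so their theorem does not determine how many entries a given accuracy requires. We give matching upper and lower bounds for this number.

The answer depends on the growth of the derivatives of the symbols. Given a sequence $1=L_0\le L_1\le\cdots$, we say that a function is *of class $L$* if
$$|\partial^\alpha f|\le C^{n+1}\,n!\,L_n^n,\qquad n=|\alpha|. \tag{1}$$
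For a family of functions, $C$ is understood to be common to the family. Put
$$w(t)=\log\sum_{n\ge0}\frac{t^n}{n!\,L_n^n},\qquad t\ge0. \tag{2}$$
This function is increasing, $w(t)\le t$, and $w(t)/\log t\to\infty$. It is subadditive by the binomial formula, since $L_{m+n}^{m+n}\ge L_m^mL_n^n$. In a bound $Ce^{-cw(t)}$ we may therefore multiply $t$ by a constant, or absorb a power of $t$, by changing the positive constants $c,C$. We do so without comment. The Gevrey class of order $s$ corresponds to $L_n=(n+1)^{s-1}$, and then $w(t)\asymp t^{1/s}$ for $t\ge1$.

By (1), for small $\varepsilon$ the Taylor polynomial of degree $n$ of $f$ differs from its constant term by $O(\varepsilon)$ on a complex ball of radius $\varepsilon/L_n$. With Cauchy's inequalities, this shows that the class is stable under products and, on compact sets, under composition with analytic maps. It contains bump functions and partitions of unity when
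$$\sum_{n\ge1}\frac1{nL_n}<\infty; \tag{3}$$
see [13, §§1.3–1.4]. We fix a sequence $L^0$ obeying (3), for instance $L^0_n=\log^2(e+n)$, and write $w_0$ for its function (2). Except in Section 6, we assume $L_n\ge cL_n^0$, so that $w\le Cw_0$.

Let $\hat f$ be the unitary Fourier transform. An *FIO of class $L$* is an operator
$$Tf(x)=(2\pi)^{-d/2}\int e^{i\Phi(x,\xi)}a(x,\xi)\hat f(\xi)\,d\xi$$
with the following properties.

- The phase $\Phi$ is real, smooth for $\xi\neq0$, positively homogeneous of degree 1 in $\xi$, and $|\det\Phi_{x\xi}|\ge c$. Its second derivatives are of class $L$ on $\mathbb R^d\times\{1\le|\xi|\le2\}$.
- The amplitude obeys $|\partial_\xi^\alpha\partial_x^\beta a|\le C^{n+1}n!\,L_n^n(1+|\xi|)^{-|\alpha|}$, where $n=|\alpha|+|\beta|$.
- Either $a=0$ for $|\xi|\le c$, or $\Phi$ is linear in $\xi$.

The last condition removes the singularity of the phase at $\xi=0$. Subject to it, every nondegenerate FIO of order zero with uniform $C^\infty$ bounds is of class $L$ for some $L$.

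## 2. Curvelets

Our curvelets obey the usual parabolic scaling, and are oriented by slopes, as shearlets are. They differ from the classical ones in the direction of the ridge, where they have Gaussian decay in space and in frequency at once.

The index is $\mu=(J,\ell,k,\nu)$, with $J=(j,O)$. Here $j\ge1$ gives the scale $\lambda=2^j$, and $O$ runs over $2d$ signed permutations of the coordinates, which bring each half-axis to the positive first axis. In the coordinates given by $O$, write
$$\xi=\lambda r\,\mathbf e(v),\qquad \mathbf e(v)=(1,v),\quad v\in\mathbb R^{d-1},$$
and let $I=[1/4,4]$. There are three ingredients.

1. *Frequency windows.* Take $\beta_0,\beta\ge0$ of class $L^0$, compactly supported in $(-\pi,\pi)^d$ and $(1/4,4)\times\mathbb R^{d-1}$, and positive on $[-1,1]^d$ and $[1/2,1]\times[-1,1]^{d-1}$ respectively. Divide $\beta_0(\xi)$ and the functions $\beta(2^{-j}O\xi)$ by the square root of the sum of all their squares. This gives functions $b_0(\xi)$ and $b_J(\xi/\lambda)$ whose squares sum to one, with $b_0,b_J$ of class $L^0$.

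2. *Slopes and locations.* For two constants $A$ and $V$, put
$$v_\ell=\frac{\ell}{A\lambda^{1/2}},\qquad x_k=\Big(\frac{\pi k_1}{2\lambda},\frac{2\pi k'}{A\lambda^{1/2}}\Big),$$
where $k=(k_1,k')\in\mathbb Z^d$, and $\ell\in\mathbb Z^{d-1}$ is restricted by $|v_\ell|\le V$.

3. *Profiles.* These are finitely many functions $G_\nu(r,u)$, holomorphic for $r$ in a complex neighborhood of $I$ and $u\in\mathbb C^{d-1}$, with
$$|G_\nu(r,u)|\le C\exp\big(-c|\operatorname{Re}u|^2+C|\operatorname{Im}u|^2\big). \tag{4}$$

A curvelet is a sum $\gamma_\mu=\gamma_\mu^0+\gamma_\mu^1$, where
$$\hat\gamma^0_\mu(\xi)=\lambda^{-(d+1)/4}\,b_J(\xi/\lambda)\,G_\nu\big(r,\lambda^{1/2}(v-v_\ell)\big)\,e^{-ix_k\cdot\xi}. \tag{5}$$
The second term is an exponentially small correction. With $D=-i\nabla$, it has the form
$$\gamma^1_\mu=b_J(D/\lambda)F_\mu,\qquad\int|F_\mu(y)|\,e^{cw_0(\lambda|y-x_k|)}\,dy\le Ce^{-3\lambda}. \tag{6}$$
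Its scale is $\lambda_\mu=\lambda$, and its position in $\mathbb R^d\times S^{d-1}$ is
$$z_\mu=(x_\mu,\theta_\mu)=\big(x_k,\ \mathbf e(v_\ell)/|\mathbf e(v_\ell)|\big).$$

We add the coarse elements $\hat\gamma_\mu=(2\pi)^{-d/2}b_0(\xi)e^{-ik\cdot\xi}$, $k\in\mathbb Z^d$. For these, $\lambda_\mu=1$, $x_\mu=k$, $\theta_\mu=\mathbf e(0)$ and $\gamma^1_\mu=0$.

**Proposition 2.1.** *One can choose $A$, $V$, $G_\nu$ and $F_\mu$ so that $(\gamma_\mu)$ is a tight frame for $L_2(\mathbb R^d)$.*

We fix such a frame. It depends only on $d$ and $L^0$.

## 3. Main results

By Hadamard's global inverse function theorem, $x\mapsto\Phi_\xi(x,\theta)$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$, uniformly in $\theta\in S^{d-1}$. Euler's relation $\Phi_x=\Phi_{x\xi}\xi$ gives $|\Phi_x|\asymp|\xi|$. The canonical transformation of $T$ is therefore the well-defined Lipschitz map
$$\chi(y,\theta)=\Big(x,\frac{\Phi_x(x,\theta)}{|\Phi_x(x,\theta)|}\Big),\qquad\text{where }\Phi_\xi(x,\theta)=y.$$
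Following Smith [14], for $z=(x,\theta)$ and $z'=(x',\theta')$ put
$$\rho(z,z')=|\theta-\theta'|^2+\min\big(|x-x'|,|x-x'|^2\big)+|\theta\cdot(x-x')|.$$
Given $\mu,\mu'$, let $\lambda_-\le\lambda_+$ be their two scales, let $\rho=\rho(z_\mu,\chi(z_{\mu'}))$, and define
$$\omega=\frac{\lambda_+}{\lambda_-}+\lambda_+\min(1,\rho)+\lambda_-\rho .$$
For bounded $\rho$ this is comparable to the distance $(\lambda_+/\lambda_-)(1+\lambda_-\rho)$ of [3], except that we do not round $\chi(z_{\mu'})$ to the lattice. In general the distance of [3] is $O(\omega^3)$.

**Theorem 3.1.** *Let $T$ be an FIO of class $L$, where $L_n\ge cL^0_n$. Its matrix in the frame $(\gamma_\mu)$ obeys*
$$|T_F(\mu,\mu')|\le Ce^{-cw(\omega)}. \tag{7}$$
*Moreover, there is $K\ge1$ such that*
$$|T_F(\mu,\mu')|\le Ce^{-cw(\lambda_+)}\qquad\text{if }\lambda_+>K\lambda_-. \tag{8}$$
*The constants depend on $T$ only through the constants in the definition of its class.*

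Since $w(t)/\log t\to\infty$, (7) contains, for our frame, the bounds $C_N\omega^{-N}$ of [3, Theorem 3.1]. Its consequence for sparsity is the following. We write $|a|_{(n)}$ for the $n$th largest modulus in a sequence $(a_\mu)$.

**Theorem 3.2.** *Let $T$ be as in Theorem 3.1. Consider either of two cases:*

*(a) $U=T$ and $m=2d$;*

*(b) $U=\zeta T\zeta$ and $m=d$, where $\zeta$ is a compactly supported function of class $L$, and $w(t)\le Cw_0\big(t/(\log t)^{1/d}\big)$ for $t\ge2$.*

*Then $U$ is bounded on $L_2$, and the rows and columns $(a_\mu)$ of $U_F$ uniformly obey*
$$|a|_{(n)}\le C\exp\big(-cw(n^{1/m})\big).$$
*For each $B\ge1$, one can keep at most $B$ entries in each row and column so that the resulting matrix $U^B$ obeys*
$$\|U_F-U^B\|_{\ell_2\to\ell_2}\le C\exp\big(-cw(B^{1/m})\big). \tag{9}$$

For $L^0_n=\log^2(e+n)$ we have $w_0(t)\asymp t/\log^2t$ at infinity. This one frame then serves all Gevrey classes $s>1$, and the condition on $w$ in (b) holds for each of them.

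In neither case can another frame do better, apart from the values of the constants.

**Theorem 3.3.** *Let $L_n\ge cL^0_n$, let $(f_\mu)$ be any frame for $L_2(\mathbb R^d)$, and let $0\ne f\in L_2$. Denote by $\mathcal E_n(g)$ the $\ell_2$ norm of $(\langle g,f_\mu\rangle)_\mu$ after its $n$ largest entries are removed. There are an operator $T_1$ of multiplication by a compactly supported function of class $L$, and an FIO $T_2$ of class $L$, such that for all $n\ge1$*
$$\mathcal E_n(T_1f)\ge c\exp\big(-Cw(n^{1/d})\big),\qquad\mathcal E_n(T_2f)\ge c\exp\big(-Cw(n^{1/(2d)})\big).$$

Taking for $f$ an element of the frame, or of a dual frame, we obtain a column of the matrix that reverses (9). Note that $T_1=\zeta T_1\zeta$ for a suitable $\zeta$.

## 4. Construction of the frame

### 4.1. Two oscillatory integrals

As is usual for ultradifferentiable functions [13, §8.4], we let the number of integrations by parts depend on the large parameter. The first lemma also tolerates a Gaussian factor of width $R^{-1/2}$.

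**Lemma 4.1.** *Let $R\ge1$, $q\in C_c^\infty(\mathbb R)$, and let $\phi$ be real. Suppose that on $\operatorname{supp}q$ the functions $q$ and $\phi'$ are of class $L$, and $|\phi'|\ge c$. Suppose that for each $t\in\operatorname{supp}q$, $H$ is holomorphic on $|z-t|\le c$ and $|H(z)|\le Ce^{CR|z-t|^2}$ there. Then*
$$\Big|\int e^{iR\phi}qH\,dt\Big|\le C'|\operatorname{supp}q|\,e^{-c'w(R)}.$$

*Proof.* Let $N\ge1$ with $NL_N\le R$. After $N$ integrations by parts the integrand has modulus $R^{-N}|\mathcal D^N(qH)|$, where $\mathcal Df=(f/\phi')'$. Its value at $t\in\operatorname{supp}q$ is unchanged if $q$ and $\phi'$ are replaced by their Taylor polynomials of degree $N$ at $t$.

Consider the disc about $t$ of radius $\varrho=\varepsilon\min(1/L_N,(N/R)^{1/2})$. For small fixed $\varepsilon$, the first polynomial is bounded there, the second is bounded away from zero, and $|H|\le C^N$. Apply Cauchy's inequality $N$ times, reducing the radius by $\varrho/N$ each time. This bounds the integrand by $(CN/(R\varrho))^N\le(C'NL_N/R)^{N/2}$.

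Hence the modulus of the integral, divided by $|\operatorname{supp}q|$, is a number $\mathcal I$ with
$$\mathcal I^2\le C^{N+1}N!\,L_N^NR^{-N}.$$
For the remaining $N\ge0$ this follows from the trivial bound on $\mathcal I$. Multiplying by $(R/2C)^N/(N!L_N^N)$ and summing over $N$ gives $\mathcal I^2e^{w(R/2C)}\le2C$. ∎

**Lemma 4.2.** *Let $\lambda\ge1$ and $\hat f(\xi)=e^{-iy\cdot\xi}(bH)(\xi/\lambda)$. Assume that $b$ is of class $L$ and supported in a fixed annulus (a fixed ball if $\lambda=1$). Assume that $H$ is holomorphic, with $|H(\eta+z)|\le Ce^{C\lambda|z|^2}$, for $\eta\in\operatorname{supp}b$ and $z\in\mathbb C^d$, $|z|\le c$. Let $T$ be an FIO of class $L$, and let $x^*$ be the spatial component of $\chi(y,\theta)$, for any $\theta$. Then, for some $C_0\ge1$,*
$$|Tf(x)|\le C\lambda^de^{-cw(\lambda|x-x^*|)}\qquad\text{if }|x-x^*|\ge C_0, \tag{10}$$
$$|Tf(x)|\le Ce^{\lambda}e^{-cw(\lambda|x-x^*|)}\qquad\text{for all }x. \tag{11}$$

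*Proof.* Put $p=\Phi_\xi(x,\theta)-y$, so that $|p|\asymp|x-x^*|$. As $\Phi_{\xi\xi}$ is bounded on the unit sphere, $\Phi_\xi(x,\eta)-y=p+O(1)$ for all $\eta\ne0$. For large $|p|$, substitute $\xi=\lambda\eta$ and apply Lemma 4.1 on lines parallel to $p$, with
$$R=\lambda|p|,\qquad\phi=\frac{\Phi(x,\eta)-y\cdot\eta}{|p|},\qquad q=a(x,\lambda\eta)b(\eta).$$
This gives (10). Together with $|Tf|\le C\lambda^d$, it gives (11) once $c\le1/(2C_0)$. ∎

### 4.2. The profiles

For fixed $r$, the functions (5) form a Gabor system in the slope variable, whose density varies with $r$. We therefore need tight Gabor frames with Gaussian decay that depend holomorphically on the lattice. The canonical way of tightening a frame does not in general preserve Gaussian decay [2]. Instead, we cancel the defect of the Gaussian by adding small windows, made of pairs of bumps at lacunary distances.

**Lemma 4.3.** *There are $A\ge1$, a complex neighborhood $\Omega$ of $I$, and finitely many holomorphic functions $h_\nu$ on $\Omega\times\mathbb C$ obeying (4), such that for every $r\in I$ the functions*
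$$e^{2\pi irku/A}\,h_\nu(r,u-\ell/A),\qquad k,\ell\in\mathbb Z, \tag{12}$$
*together form a tight frame for $L_2(\mathbb R)$.*

*Proof.* For $p\in\mathbb R^2$ put $W_ph(u)=e^{2\pi iAp_2u}h(u-Ap_1/r)$. Then
$$W_pW_{p'}=e^{-2\pi iA^2p_1p_2'/r}\,W_{p+p'}. \tag{13}$$
For Schwartz windows, Janssen's representation [8, §7.2] states that the frame operator of (12) is
$$\frac{A^2}{r}\sum_{n\in\mathbb Z^2}\Big(\sum_\nu\langle h_\nu,W_nh_\nu\rangle\Big)W_n. \tag{14}$$
Let $\mathbb Z^2_+$ contain one point of each pair $\pm n\ne0$. We will make the coefficients with $n\in\mathbb Z^2_+$ vanish. Those with $-n\in\mathbb Z^2_+$ then vanish by taking adjoints.

All neighborhoods of $I$ are taken convex and symmetric about the real axis. Inner products are continued holomorphically in $r$ by replacing $\overline{h(r,u)}$ with $\overline{h(\bar r,\bar u)}$. Until $A$ is chosen, constants do not depend on $A$.

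*Step 1: a biorthogonal pair.* This step is the known construction of a dual window for the Gaussian; see [9]. Let $\sigma$ be the Weierstrass sigma function of the lattice $r^{-1}\mathbb Z+i\mathbb Z$. For $r$ near $I$ it is holomorphic in $(r,z)$, vanishes on the lattice, and satisfies $\sigma'(0)=1$ and $|\sigma(z)|\le Ce^{C|z|^2}$. Put $S(z)=\sigma(z/A)/(z/A)$ and
$$g(u)=e^{-\pi u^2},\qquad\tilde g(u)=e^{-\pi u^2}\int_{\mathbb R}e^{-\pi t^2/2}S(2u-it)\,dt.$$
Since $|S(z)|\le Ce^{C|z|^2/A^2}$, for large $A$ we have
$$|g(u)|+|\tilde g(u)|\le C\exp\big(-2(\operatorname{Re}u)^2+5(\operatorname{Im}u)^2\big). \tag{15}$$
A shift of contour gives $\tilde g(u)e^{-\pi u^2}=\int e^{2\pi iut-\pi t^2/2}S(-it)\,dt$. By Fourier inversion and analytic continuation,
$$\int\tilde g(u)e^{-\pi u^2+2\pi uz}\,du=e^{\pi z^2/2}S(z).$$
At $z=A(n_1/r-in_2)$ this yields
$$\langle\tilde g,W_ng\rangle=\delta_{n,0},\qquad n\in\mathbb Z^2. \tag{16}$$

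For $\varphi,\psi\in\{g,\tilde g\}$, compute $\langle\varphi,W_p\psi\rangle$ on the line $\operatorname{Im}u=-Ap_2/5$. With $y=Ap_1/r$, (15) bounds it by $C\exp(-(\operatorname{Re}y)^2+10(\operatorname{Im}y)^2-A^2p_2^2/2)$. So on a neighborhood of $I$ independent of $A$,
$$|\langle\varphi,W_p\psi\rangle|\le Ce^{-4\tau|p|^2},\qquad\tau=A^2/200,\quad p\in\mathbb R^2. \tag{17}$$

*Step 2: the windows.* Partition $\mathbb Z^2_+$ into cells $Q$ by cutting each annulus $2^j\le|n|<2^{j+1}$ with a grid of side $2^j/200$. Choose $n_Q\in Q$ and put $p_Q=-n_Q/2$. Then $|n-n_Q|\le|n_Q|/100$ on $Q$.

Each annulus contains a bounded number of cells. Number them, and group all cells according to their number and to $j$ modulo 8. This gives finitely many families $\mathcal Q_1,\mathcal Q_2,\dots$. For distinct cells in one family, the values $|n_Q|$ differ by a factor of at least 100.

Let $c_n(r)$, $n\in\mathbb Z^2_+$, be unknown holomorphic functions on $\Omega$, bounded by 1. Put $h_0=g$ and, for $\nu\ge1$,
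$$h_\nu=\sum_{Q\in\mathcal Q_\nu}\Big(e^{-\tau|n_Q|^2/2}\,W_{p_Q}g+\sum_{m\in Q}c_m\,e^{-\tau|m|^2+\tau|n_Q|^2/2}\,W_mW_{p_Q}\tilde g\Big). \tag{18}$$
Each term attached to $Q$ has a coefficient of modulus at most $e^{-0.48\tau|n_Q|^2}$. Its center, $p_Q$ or $m+p_Q$, has length at most $0.51|n_Q|$.

*Step 3: the equations.* Fix $n\in\mathbb Z^2_+$ and expand $\sum_\nu\langle h_\nu,W_nh_\nu\rangle$ into pairs of terms. Consider first a $\tilde g$-term and the $g$-term of the same cell. By (16), the pair contributes $c_me^{-\tau|m|^2}\delta_{m,n}$ in this order. In the opposite order it contributes nothing, since $m+n\ne0$. Thus
$$\sum_\nu\langle h_\nu,W_nh_\nu\rangle=e^{-\tau|n|^2}\big(c_n+\mathcal R_n\big),$$
where $\mathcal R_n$ collects $h_0$ and all other pairs. By (17), $h_0$ contributes at most $Ce^{-3\tau}$ to $\mathcal R_n$.

Take one of the other pairs, with cells $Q,Q'$ and centers $p,p'$. Put $t=\max(|n_Q|,|n_{Q'}|)\ge1$ and $k=n+p'-p$. If $Q=Q'$, the terms are of the same type and $|p-p'|\le0.02t$. If $Q\ne Q'$, lacunarity gives $|p-p'|\le0.52t$. In both cases
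$$|n|^2\le(0.52t+|k|)^2\le0.41t^2+3|k|^2.$$
The factors arising from (13) have total modulus at most $\exp(CA^2|\operatorname{Im}r|(t^2+|k|^2))$. This is at most $e^{t^2+|k|^2}$ if $\Omega$ is thin enough in terms of $A$. By (17), for $\tau\ge1$ the pair contributes to $\mathcal R_n$ at most
$$C\exp\big(\tau|n|^2-0.48\tau t^2-4\tau|k|^2+t^2+|k|^2\big)\le Ce^{-(0.07\tau-1)t^2}.$$

There are $O(t_0^4)$ pairs with $t\le t_0$. We can therefore fix $A$ so large that $\tau\ge100$ and all these bounds, with that for $h_0$, sum to at most $1/4$. Then $\mathcal R_n$ is a series of monomials of degree at most two in the $c_m(r)$ and $\overline{c_m(\bar r)}$. Its coefficients are holomorphic, with supremum norms summing to at most $1/4$.

It follows that $(c_n)\mapsto(-\mathcal R_n)$ maps the closed unit ball of $\ell_\infty(\mathbb Z^2_+;H^\infty(\Omega))$ into itself, with Lipschitz constant at most $1/2$. At its fixed point the required coefficients of (14) vanish.

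*Step 4: decay and normalization.* Let $|p|\le t$ and $\varphi\in\{g,\tilde g\}$. For thin $\Omega$, (15) gives
$$|W_p\varphi(u)|\le Ce^{3t^2}\exp\big(-c(\operatorname{Re}u)^2+C(\operatorname{Im}u)^2\big),$$
where $c$ is small and $C$ large in terms of $A$. The coefficients in (18) absorb $e^{3t^2}$ and the factor from (13). So the series converge and obey (4), which also justifies the expansion in Step 3.

The operator (14) is now the scalar $(A^2/r)\sum_\nu\langle h_\nu,h_\nu\rangle$. This is holomorphic in $r$, and positive on $I$ because $h_0=g$. Shrink $\Omega$ and divide the windows by its square root. ∎

### 4.3. Proof of Proposition 2.1

Let the $G_\nu(r,u)$ be all the products $\frac12r^{-(d-1)/2}h_{\nu_1}(r,u_1)\cdots h_{\nu_{d-1}}(r,u_{d-1})$. Fix $J$ and work in its coordinates. Take a real $\tilde b$ of class $L^0$, compactly supported in $(1/4,4)\times\mathbb R^{d-1}$ and equal to 1 on $\operatorname{supp}\beta$. Define $\psi_\mu$ by (5) with $\tilde b$ in place of $b_J$, for *all* $\ell\in\mathbb Z^{d-1}$.

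With $u=\lambda^{1/2}v$ we have
$$d\xi=\lambda^{(d+1)/2}r^{d-1}\,dr\,du,\qquad x_k\cdot\xi=\tfrac\pi2k_1r+2\pi r\,k'\cdot u/A.$$
The functions $\frac12e^{-i\pi k_1r/2}$ form a tight frame for $L_2(I)$. Summing first over $k_1$, and then using Lemma 4.3 for each $r$, we find
$$\sum_{\ell,k,\nu}\langle\,\cdot\,,\psi_\mu\rangle\psi_\mu=P:=\tilde b(D/\lambda)^2.$$
It remains to discard the large slopes without losing tightness. Let $E$ be the part of this sum with $|v_\ell|>V$.

Apply (11) to the identity operator, with the class $L^0$. By (4), there is $c_1>0$ such that
$$|\psi_\mu(x)|\le Ce^\lambda e^{-2c_1w_0(\lambda|x-x_k|)}. \tag{19}$$
The kernel $P(x,y)$ obeys the same bound with $y$ in place of $x_k$. Since $v$ is bounded near $\operatorname{supp}\tilde b$, (4) gives an additional factor $e^{-c\lambda|v_\ell|^2}$ in (19) once $|v_\ell|$ exceeds a constant.

For an operator with kernel $X(x,y)$, let $\|X\|_*$ be the larger of
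$$\sup_x\int|X(x,y)|\,e^{c_1w_0(\lambda|x-y|)}\,dy$$
and the same quantity with $x,y$ exchanged. By subadditivity this is a Banach algebra norm. The $x_k$ are $c/\lambda$-separated, so the preceding bounds give
$$\|P\|_*\le Ce^\lambda,\qquad\|E\|_*\le Ce^{2\lambda-cV^2\lambda}.$$
Fix $V$ so that $\|E\|_*\le e^{-4\lambda}$ and $\|E\|_*\|P\|_*\le1/4$ for all $\lambda\ge2$. Then
$$X\longmapsto\tfrac12\big[(1+X)E(1+X)-XPX\big]$$
is a contraction of the set of self-adjoint $X$ with $\|X\|_*\le\|E\|_*$. Let $X$ be its fixed point, and put $\mathsf b=b_J(D/\lambda)$. As $\mathsf bP=P\mathsf b=\mathsf b$,
$$\mathsf b(1+X)(P-E)(1+X)\mathsf b=\mathsf b\big[1+2X+XPX-(1+X)E(1+X)\big]\mathsf b=\mathsf b^2 .$$

Thus the functions $\gamma_\mu=\mathsf b(1+X)\psi_\mu$ with $|v_\ell|\le V$ have frame operator $b_J(D/\lambda)^2$. By (19), $F_\mu=X\psi_\mu$ obeys (6). The coarse elements have frame operator $b_0(D)^2$, and all these operators sum to the identity. ∎

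## 5. Proofs of the main results

### 5.1. The image of a curvelet

The inequality $|\theta-\theta'||h|\le2\big(|\theta-\theta'|^2+\min(|h|,|h|^2)\big)$ shows that $\rho$ is symmetric and obeys the triangle inequality, up to constant factors. For $z=(y,\theta)$ write $\rho_z(x)=\rho(z,(x,\theta))$, and note that $\rho_z(x)\le2|x-y|$.

**Lemma 5.1.** *Let $T$ be an FIO of class $L$, $\lambda=\lambda_\mu$, and $z^*=(x^*,\theta^*)=\chi(z_\mu)$. Then $\|T\gamma^1_\mu\|_2\le Ce^{-\lambda}$, and for $\gamma=\gamma_\mu$ or $\gamma^0_\mu$,*
$$\int|T\gamma(x)|^2\,e^{cw(\lambda\rho_{z^*}(x))}\,dx\le C. \tag{20}$$

*Proof.* For $t\ge1$ the set $\{\lambda\rho_{z^*}\le t\}$ has measure at most $C\lambda^{-(d+1)/2}t^d$. So (20) will follow from
$$|T\gamma(x)|\le C\lambda^{(d+1)/4}e^{-cw(\lambda\rho_{z^*}(x))}. \tag{21}$$

The function $\gamma^1_\mu$ is a superposition, with weight $F_\mu(y)$, of functions as in Lemma 4.2 with $H$ constant. By (6), (11), the Lipschitz property of $\chi$ and subadditivity,
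$$|T\gamma^1_\mu(x)|\le Ce^{-2\lambda}e^{-cw(\lambda|x-x^*|)}.$$
This settles the correction term. For $\gamma^0_\mu$, Lemma 4.2 gives (21) when $\lambda=1$ or $|x-x^*|\ge C_0$. Assume from now on that $\lambda\ge2$ and $|x-x^*|\le C_0$.

Put $\Psi(v)=\Phi(x,\mathbf e(v))-x_\mu\cdot\mathbf e(v)$. Up to a constant factor, $T\gamma^0_\mu(x)$ equals
$$\lambda^{(d+1)/4}\lambda^{(d-1)/2}\iint e^{i\lambda r\Psi(v)}\,q(r,v)\,G_\nu\big(r,\lambda^{1/2}(v-v_\ell)\big)\,dr\,dv, \tag{22}$$
where $q=r^{d-1}a(x,\lambda r\mathbf e(v))\,b_J(r\mathbf e(v))$ is of class $L$. We claim that
$$\delta^2:=|\Psi(v_\ell)|+|\nabla\Psi(v_\ell)|^2\asymp\rho_{z^*}(x).$$
Indeed, let $\mathbf e=\mathbf e(v_\ell)$ and $p=\Phi_\xi(x,\mathbf e)-x_\mu$. Then $\Psi(v_\ell)=p\cdot\mathbf e$ and $\nabla\Psi(v_\ell)=(p_2,\dots,p_d)$. Since $|v_\ell|\le V$ and $|p|\asymp|x-x^*|\le C_0$, we get $\delta^2\asymp|\Psi(v_\ell)|+|x-x^*|^2$. The claim follows from
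$$\Psi(v_\ell)=\Phi(x,\mathbf e)-\Phi(x^*,\mathbf e)=\Phi_x(x^*,\mathbf e)\cdot(x-x^*)+O(|x-x^*|^2).$$
In particular $\delta\le C$.

Let $R=\lambda\delta^2$. If $R\le1$, (21) follows by taking absolute values in (22). Otherwise insert a cutoff $\kappa((v-v_\ell)/(\varepsilon\delta))$, where $\kappa$ is of class $L$, supported in the unit ball and equal to 1 near 0, and $\varepsilon$ is a small constant. By (4) the error is $O(\lambda^{(d+1)/4}e^{-cR})$. There are two cases.

If $|\Psi(v_\ell)|\ge\delta^2/2$, then $|\Psi(v)|\asymp\delta^2$ on the support of the cutoff. Apply Lemma 4.1 in $r$, with $\phi=r\Psi(v)/\delta^2$ and $H=G_\nu$, which is bounded and holomorphic in $r$.

If $|\nabla\Psi(v_\ell)|^2\ge\delta^2/2$, let $\mathbf n$ be the unit vector along this gradient. Apply Lemma 4.1 in $t$ on the lines $v=v'+\delta t\mathbf n$, with the same $\phi$. Here $\phi'=r\,\mathbf n\cdot\nabla\Psi/\delta\asymp1$, and $\phi''=r\,\partial_{\mathbf n}^2\Psi$ is of class $L$. By (4), the factor $G_\nu$ is at most $Ce^{CR|\operatorname{Im}t|^2}$.

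In both cases the double integral is $O(\delta^{d-1}e^{-cw(R)})$. Since $\lambda^{(d-1)/2}\delta^{d-1}=R^{(d-1)/2}$, this proves (21). ∎

### 5.2. Proof of Theorem 3.1

Let $z^*=(x^*,\theta^*)=\chi(z_{\mu'})$ and $\delta=|\theta_\mu-\theta^*|$. We use (20) for $T\gamma_{\mu'}$ and, with the identity operator, for $\gamma_\mu$. For a cutoff $\kappa(x)$, we will also use the formula
$$\langle\kappa Tf,g\rangle=(2\pi)^{-d}\iint\hat f(\xi)\overline{\hat g(\eta)}\,\mathcal J(\xi,\eta)\,d\xi\,d\eta,\qquad\mathcal J=\int e^{i(\Phi(x,\xi)-x\cdot\eta)}a\kappa\,dx. \tag{23}$$

*Separation in space.* Let $\Delta=\inf_x\big(\rho_{z_\mu}(x)+\rho_{z^*}(x)\big)$. By (20), subadditivity and the Cauchy–Schwarz inequality,
$$|T_F(\mu,\mu')|\le Ce^{-cw(\lambda_-\Delta)}. \tag{24}$$

*Separation in scale.* If $K$ is large and $\lambda_+>K\lambda_-$, then $|\Phi_x(x,\xi)-\eta|\asymp\lambda_+$ for $\xi\in\operatorname{supp}\hat\gamma_{\mu'}$ and $\eta\in\operatorname{supp}\hat\gamma_\mu$. Take a partition of unity of class $L$, adapted to cubes of small fixed side. On each cube, $\phi=(\Phi-x\cdot\eta)/\lambda_+$ has a directional derivative bounded below. For each member $\kappa$ of the partition, Lemma 4.1 gives $|\mathcal J|\le Ce^{-cw(\lambda_+)}$.

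Only $O(\lambda_+^d)$ cubes meet the ball $|x-x^*|\le\lambda_+$, and both Fourier transforms have $L_1$ norm $O(\lambda_+^{d/2})$. By (23), these cubes contribute $O(e^{-cw(\lambda_+)})$. By (20), so do all the other cubes together. This proves (8).

*Separation in angle.* Suppose that $\lambda_+\le K\lambda_-$, and put $\lambda=\lambda_-$ and $R=\lambda\delta^2$. We show that
$$|T_F(\mu,\mu')|\le Ce^{-cw(R)}. \tag{25}$$
By (24) we may assume $R>4$, so that neither element is coarse. Since $R\le4\lambda$, Lemma 5.1 allows us to replace both curvelets by their main parts (5).

Let $\kappa$ be a fixed bump of class $L$, rescaled to a box centered at $x^*$, of side $\varepsilon\delta^2$ along $\theta^*$ and $\varepsilon\delta$ in the orthogonal directions. We take $\kappa=1$ on the concentric box of half the size. On the support of $1-\kappa$ we have $\rho_{z^*}\ge c\delta^2$, so that part obeys (25) by (20).

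For the other part use (23). Trivially $|\mathcal J|\le C\delta^{d+1}$, and by (4) each Fourier transform has $L_1$ norm $O(\lambda^{(d+1)/4})$. The product of these three bounds is $CR^{(d+1)/2}$. It thus suffices to gain a factor $e^{-cw(R)}$.

On the region where $|\xi/|\xi|-\theta_{\mu'}|>\varepsilon\delta$ or $|\eta/|\eta|-\theta_\mu|>\varepsilon\delta$, (4) gains $e^{-cR}$ in one of the $L_1$ norms. For the remaining $\xi,\eta$, and $x\in\operatorname{supp}\kappa$,
$$\Phi_x(x,\xi)-\eta=t_1\theta^*-t_2\theta_\mu+O(\varepsilon\lambda\delta),\qquad t_1,t_2\asymp\lambda.$$
If $\delta\le1$, let $\mathbf n$ be the unit vector along the component of $\theta_\mu$ orthogonal to $\theta^*$. If $\delta>1$, let $\mathbf n=(\theta_\mu-\theta^*)/\delta$. For small $\varepsilon$, in both cases $|\mathbf n\cdot(\Phi_x-\eta)|\asymp\lambda\delta$.

On each line $x=x'+\delta t\mathbf n$, the function $a\kappa$ is of class $L$ in $t$, because $\mathbf n\perp\theta^*$ or $\delta>1$. The phase $\phi=(\Phi-x\cdot\eta)/R$ has $|\phi'|\asymp1$, and $\phi''=\lambda^{-1}\partial_{\mathbf n}^2\Phi$ is of class $L$. Lemma 4.1 gives $|\mathcal J|\le C\delta^{d+1}e^{-cw(R)}$, and (25) follows.

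*Conclusion.* By (8) and (25), the entry is always $O(e^{-cw(\lambda_-\delta^2)})$. Since $\rho\le C(\Delta+\delta^2)$, this and (24) show that it is $O(e^{-cw(\lambda_-\rho)})$. If $\lambda_+\le K\lambda_-$, then $\omega\le C(1+\lambda_-\rho)$ and (7) follows. Otherwise use $\omega\le2\lambda_++\lambda_-\rho$ together with (8). ∎

### 5.3. Proof of Theorem 3.2

We first count indices. The first assertion below is the familiar invariance of $\rho$ under canonical transformations [14,4].

**Lemma 5.2.** *We have $\rho(\chi(z),\chi(z'))\le C\rho(z,z')$. For any $z$ and $t>0$, at most $C(1+\lambda t)^d$ indices $\mu$ of scale $\lambda$ obey $\rho(z,\chi(z_\mu))\le t$. This applies in particular when $\chi$ is the identity.*

*Proof.* As $\chi$ is Lipschitz, only the last term of $\rho$ needs attention, and only when $\rho(z,z')\le1$. Let $z=(y,\theta)$ and $z'=(y',\theta')$, and let $x,x'$ be the spatial components of their images. Euler's relation gives $\Phi(x,\theta)=y\cdot\theta$ and $\Phi(x',\theta)=y'\cdot\theta+O(|\theta-\theta'|^2)$. Hence
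$$\Phi_x(x,\theta)\cdot(x'-x)=\theta\cdot(y'-y)+O(\rho(z,z')),$$
which proves the first assertion.

A $\rho$-ball $\mathcal B(z,t)$ has measure comparable to $t^d$ for all $t>0$. Also, $|\chi^{-1}(\mathcal B)|\le C|\mathcal B|$. Indeed, $\chi$ is the bi-Lipschitz map $(y,\theta)\mapsto(x,\theta)$ followed by $\theta\mapsto\Phi_x/|\Phi_x|$. The latter has Jacobian comparable to 1, so it is a covering of the sphere with a bounded number of sheets.

At scale $\lambda$, the balls $\mathcal B(z_\mu,1/\lambda)$ have bounded overlap: a point of such a ball determines $\ell$, then $k'$, then $k_1$, up to a bounded number of choices. For the indices being counted, these balls lie in $\chi^{-1}\mathcal B(z,C(t+1/\lambda))$. Comparing measures finishes the proof. ∎

Suppose that for each $R\ge2$ we have a set $\mathcal S_R$ of pairs, with $O(R^m)$ elements in each row and column, outside which the entries of a matrix are $O(e^{-cw(R)})$. Sort the nonzero entries outside $\mathcal S_R$ by the first of the sets $\mathcal S_{2R},\mathcal S_{4R},\dots$ that contains them. In each row and column, their moduli sum to at most
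$$C\sum_{k\ge0}(2^{k+1}R)^me^{-cw(2^kR)}\le C'e^{-c'w(R)}. \tag{26}$$
Schur's test, with $R$ a small multiple of $B^{1/m}$, then gives (9). The bound on $|a|_{(n)}$ follows with $R$ a small multiple of $n^{1/m}$. For bounded $B$ or $n$ it is enough that the matrix is bounded. It remains to find the sets $\mathcal S_R$.

*Case (a).* Take $\mathcal S_R=\{\omega\le R\}$. If one index is fixed, with scale $\lambda_0$, the other has a scale $\lambda\in[\lambda_0/R,R\lambda_0]$, and $\rho\le R/\min(\lambda,\lambda_0)$. By Lemma 5.2 the number of choices is at most
$$C\sum_\lambda\Big(\frac{R\lambda}{\min(\lambda,\lambda_0)}\Big)^d\le CR^{2d}.$$

In particular $T_F$ is bounded on $\ell_2$. If $\hat f\in C_c^\infty$, the partial sums $f_N$ of the frame expansion of $f$ converge in $L_2$ and have spectrum in a fixed ball. So $Tf_N\to Tf$ pointwise, and Fatou's lemma shows that $T$ is bounded on $L_2$.

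*Case (b).* The matrix $U_F$ is the product of the matrices of $\zeta T$ and of $\zeta$, and both are FIOs of class $L$. By (7) and (8), for each of them (26) holds outside the set where
$$\omega\le R\quad\text{and}\quad\lambda_+\le\max(K\lambda_-,R).$$
Hence $U_F(\mu,\mu')=O(e^{-cw(R)})$ unless, for some $\mu''$, the pairs $(\mu,\mu'')$ and $(\mu'',\mu')$ belong to the respective sets. In that event there are two possibilities.

If one of the three scales exceeds $KR$, all three agree within a factor $K^2$. Lemma 5.2 then gives $\lambda_-\rho(z_\mu,\chi(z_{\mu'}))\le CR$, and there are $O(R^d)$ such pairs in each row and column.

Otherwise $\lambda_+\le KR$, and we use $|U_F(\mu,\mu')|\le C\|\zeta\gamma_\mu\|_2\|\zeta\gamma_{\mu'}\|_2$. Apply (20) to the identity, with the class $L^0$. It gives $\|\zeta\gamma_\mu\|_2\le Ce^{-cw_0(\lambda_\mu|x_\mu|)}$ when $|x_\mu|$ exceeds a constant $C_1$. Put $R_0=R/(\log R)^{1/d}$. By the hypothesis on $w$, the entry is $O(e^{-cw(R)})$ unless $|x_\mu|\le C_1+R_0/\lambda_\mu$, and likewise for $\mu'$. By Lemma 5.2 the number of such indices is at most
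$$C\sum_{\lambda\le KR}(\lambda+R_0)^d\le C(R^d+R_0^d\log R)\le CR^d.$$
The two kinds of pairs together form $\mathcal S_R$. ∎

### 5.4. Proof of Theorem 3.3

We use a classical observation, usually attributed to V. D. Milman: every $N$-dimensional subspace of $\ell_2$ contains a nonzero sequence whose modulus is maximal at $N$ or more places. To see this, take an extreme point of the unit ball of the subspace for the supremum norm. If it had fewer than $N$ entries of modulus one, it could be perturbed in both directions by a nonzero element vanishing at those places. Removing at most $N/2$ entries from such a sequence leaves at least half of its energy.

*A general lower bound.* Let $\mathcal A$ be a bounded map from a Banach space $Y$ to $L_2$. Suppose that for $R=2^k$, $k\ge1$, there are subspaces $Y_R$ of finite dimension at least $cR^m$ on which
$$\|u\|_Y\le Ce^{Cw(R)}\|\mathcal Au\|_2. \tag{27}$$
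We claim that some $u\in Y$ has $\mathcal E_n(\mathcal Au)\ge c\exp(-Cw(n^{1/m}))$ for all $n$.

Let $n_k=\lfloor\frac14\dim Y_{2^k}\rfloor$. By the observation and the lower frame bound, there are $u_k\in Y_{2^k}$ with $\|u_k\|_Y=1$ and
$$\epsilon_k:=\mathcal E_{2n_k}(\mathcal Au_k)\ge ce^{-Cw(2^k)}.$$
Put $u=\sum_kt_k2^{-k}u_k$, with $t_k$ independent and uniform on $[0,1]$. We have $\mathcal E_{2n}(g-g')\le\mathcal E_n(g)+\mathcal E_n(g')$. So when the other variables are fixed, the $t_k$ for which $\mathcal E_{n_k}(\mathcal Au)\le4^{-k-1}\epsilon_k$ form a set of diameter at most $2^{-k-1}$.

With probability at least $1/2$, therefore, $\mathcal E_{n_k}(\mathcal Au)>4^{-k-1}\epsilon_k$ for all $k\ge1$. Given $n$, choose $k$ with $n_k\ge n$ and $2^k\le Cn^{1/m}$. The claim follows.

*The operator $T_2$.* Let $Y$ be the space of smooth functions with finite norm
$$\|u\|_Y=\sup_{x,\alpha,\beta}\frac{|x^\alpha\partial^\beta u(x)|}{K_1^n\,n!\,L_n^n},\qquad n=|\alpha|+|\beta|.$$
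Take $\vartheta$ of class $L$, supported in $(-4,4)^d$ and equal to 1 on $Q=[-\pi,\pi]^d$. Let $Y_R$ consist of the sums
$$u(x)=\sum_{l\in\mathbb Z^d,\ |l|\le R}(\vartheta p_l)(x-8l),$$
where the $p_l$ are trigonometric polynomials of degree at most $R$. Its dimension is comparable to $R^{2d}$. Leibniz's rule and the inequality $R^n\le n!L_n^ne^{w(R)}$ give $\|u\|_Y\le CR^{d/2}e^{w(R)}\|u\|_2$ on $Y_R$, if $K_1$ is a large constant. So the claim applies to $\mathcal Au=u$, with $m=2d$.

Let $u$ be the resulting function. Choose $h$ with $\hat h$ compactly supported and of class $L$, and $\langle f,h\rangle=1$. The operator $T_2g=\langle g,h\rangle u$ has phase $x\cdot\xi$ and amplitude $(2\pi)^{d/2}e^{-ix\cdot\xi}u(x)\overline{\hat h(\xi)}$. By Leibniz's rule it is an FIO of class $L$, and $T_2f=u$.

*The operator $T_1$.* After a translation, $|f|\ge c$ on a set $\Gamma\subset Q$ of positive measure. Restrict $Y$ to functions supported in $[-4,4]^d$, and put $\mathcal Au=uf$.

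On trigonometric polynomials of degree at most $R$, normed by $L_2(Q)$, the form $\int_\Gamma|p|^2$ has eigenvalues in $[0,1]$ with mean $\epsilon=|\Gamma|/|Q|$. A proportion at least $\epsilon/2$ of them therefore exceed $\epsilon/2$. Let $Y_R$ consist of the functions $\vartheta p$, with $p$ in the span of the corresponding eigenvectors. Then $\dim Y_R\ge cR^d$, and $\|uf\|_2\ge c\|u\|_2$ on $Y_R$, so (27) holds. The claim with $m=d$ provides the multiplier. ∎

## 6. Importance of the Gaussian profile

Along the ridge of a curvelet, $\omega$ grows like the square of the displacement. Across it, $\omega$ grows linearly. The first fact forces us to give up frequency support in a wedge, and the second explains condition (3).

Both points can be seen from translations, which are FIOs of every class, with uniform constants. For the diagonal entries of a translation, (7) reads
$$|\langle f_n(\cdot-h),f_n\rangle|\le C\exp\Big(-cw\big(\lambda_n(|h|^2+|\theta_n\cdot h|)\big)\Big),\qquad|h|\le1, \tag{28}$$
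where $f_n$ is an element of scale $\lambda_n$ and direction $\theta_n$. In this section $L$ need not dominate $L^0$.

**Proposition 6.1.** *Let $(f_n)$ be a bounded sequence in $L_2(\mathbb R^d)$ obeying (28), with $\lambda_n\to\infty$ and $\inf_n\int_{|\xi|\le C\lambda_n}|\hat f_n|^2>0$.*

*(a) If $\hat f_n$ is supported within distance $C\lambda_n^{1/2}$ of the line $\mathbb R\theta_n$, then $\liminf_{t\to\infty}w(t)/t^{1/2}=0$.*

*(b) If $\limsup_n\int_{|\theta_n\cdot\xi|\le\varepsilon\lambda_n}|\hat f_n|^2=O(\varepsilon^N)$ as $\varepsilon\to0$, for every $N$, then $L$ obeys (3).*

*Proof.* (a) Push the measure $|\hat f_n|^2d\xi$ forward by $\xi\mapsto\mathbf n_n\cdot\xi/\lambda_n^{1/2}$, where $\mathbf n_n\perp\theta_n$ is a unit vector. A subsequence converges weakly to a nonzero, compactly supported measure on $\mathbb R$. By (28), its Fourier transform is $O(e^{-cw(t^2)})$. If $w(t)\ge ct^{1/2}$ for large $t$, this measure has a real analytic density, which is impossible.

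(b) Push forward by $\xi\mapsto\theta_n\cdot\xi/\lambda_n$ instead. A subsequence converges vaguely to a nonzero measure whose Fourier transform is $O(e^{-cw(|t|)})$. It has a smooth density $g\ge0$, which by hypothesis vanishes to infinite order at 0.

Take an integer $p\ge2/c$. By (2), $t^k\le\Lambda_k^ke^{w(t)/p}$ with $\Lambda_k=pkL_{pk}$, so $|g^{(k)}|\le C\Lambda_k^k$. If (3) fails, then $\sum1/\Lambda_k=\infty$ by monotonicity. For an increasing sequence with this property, the Denjoy–Carleman theorem [13, Theorem 1.3.8] states that a function with these bounds, vanishing to infinite order at a point, is zero. This is a contradiction. ∎

By (a), the curvelets of [3] cannot satisfy Theorem 3.1 for Gevrey order $s\le2$, however their windows are chosen. The hypothesis in (b) is a weak form of the vanishing moments of curvelet molecules [4]. For such systems, a uniform bound $e^{-c\omega}$ is therefore false even for analytic operators.

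## 7. Discussion

The almost diagonalization of FIOs by parabolic wave packets goes back to Smith [14,15] and to Candès and Demanet [3,4]. It was extended to shearlets by Guo and Labate [11]. Grohs and Kutyniok [10] proved almost orthogonality for general parabolic molecules, and Hassell, Portal and Rozendaal [12] developed a continuous version of the operator estimates. The decay in all of these works is of polynomial type.

The closest subexponential result is that of Cordero, Nicola and Rodino [5]. They treat Gabor matrices of Gevrey operators whose phases have bounded second derivatives on all of phase space, a condition that homogeneous phases generally violate. They obtain the decay $\exp(-c|v-\chi(u)|^{1/s})$, with windows that decay faster than this rate, as ours do. At a fixed scale their distance plays the role of $\omega^{1/2}$, so the direct analogue of their bound would be $\exp(-c\,\omega^{1/(2s)})$. Theorem 3.1 has twice that exponent, and Theorem 3.3 shows that the resulting compression rates are optimal among all frames.

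Gaussian packets were used in the study of FIOs by Córdoba and Fefferman [6]. Frames of Gaussian packets with parabolic scaling, not required to be tight, were built by de Hoop, Gröchenig and Romero [7]. The idea of placing a Gabor system in the slope variable appears in the work of Bodmann, Kutyniok and Zhuang [1].

Two limitations remain. The number of profiles in Lemma 4.3 is finite but very large, so the frame is not proposed for computation as it stands. Also, analytic operators are covered only as members of larger classes obeying (3). Proposition 6.1 explains this for curvelet-like systems, but we have not determined their best compression rate over arbitrary frames.
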